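# A Sharp Threshold for the Ordering of Symmetric Core Event Probabilities in Cross-Classified Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ is drawn without replacement from $t$ units cross-classified by $k$ attributes. The count in each category of each attribute must lie in an interval centered at half the category's size. For $k=1$, Levin showed that the probability of this event is non-decreasing in $n$ up to $t/2$. We determine exactly how far that ordering extends. For $2\le n\le t/2$, size $n$ is at least as favorable as size $n-1$ for all such populations and intervals if and only if $k\le 2$ or $n\le (t+1)/(k+1)$. For $k\ge3$ and large $t$, we also show that any set of integers between $t/k+O(t/\log t)$ and $t/2$, excluding $t/2$, is exactly the set of sizes $n\le t/2$ at which some such event is possible. The fraction $1/k$ cannot be lowered.

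**Keywords:** Cross-classification; Lorentzian polynomials; multiple hypergeometric distribution; normalized matching; stochastic ordering; symmetric core.

## 1. Introduction and preliminaries

Let $V$ be an urn of $t$ balls. A *classification* is a partition of $V$, and its parts are called *groups*. Suppose $k$ classifications are given. To each group $A$, of size $s_A$, assign a *quota* $\{l_A,\dots,u_A\}$, where $0\le l_A\le u_A$ are integers with $l_A+u_A=s_A$.[^1] We call
$$B=\{S\subseteq V:\ l_A\le |S\cap A|\le u_A\text{ for every group }A\}$$
a *$k$-way symmetric core*, and we call its members *admissible*. The cell counts of a random sample form a multiple hypergeometric $k$-way table, and $B$ constrains the one-way margins of that table.

Write $P_n[\,\cdot\,]$ for probability under uniform sampling of $n$ balls without replacement. Let $Z_n$ be the number of admissible sets of size $n$, and abbreviate $P_n=P_n[B]=Z_n/\binom tn$. Complements of admissible sets are admissible, so $P_n=P_{t-n}$. The theorem of Levin (2023) states that when $k=1$,
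$$P_{n-1}\le P_n \tag{1}$$
for $1\le n\le t/2$. The case $n=1$ holds for every $k$, since $P_0>0$ only if every quota is vacuous. Our main result settles all remaining cases.

**Theorem 1.** *Let $k\ge1$ and $2\le n\le t/2$. Inequality (1) holds for every $k$-way symmetric core on $t$ balls if and only if*
$$k\le2\qquad\text{or}\qquad n\le\frac{t+1}{k+1}.$$

Consider Levin's example of a 52-card deck split between two players. If symmetric quotas are placed on the suits as well as the ranks, a more even split still never lowers the chance of meeting them. If the cards carry three arbitrary attributes, the chance is non-decreasing as the smaller hand grows to 13 cards. Each further step, from 13 to 14 through 25 to 26, lowers the chance for some choice of attributes and quotas.

One might hope for a weaker regularity beyond the threshold. The next theorem shows that, from about $t/k$ onward, even the set of feasible sample sizes is unrestricted.

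**Theorem 2.** *There are absolute constants $C$ and $t_0$ such that the following hold for every $k\ge3$.*

*(a) Let $t\ge t_0$, and let $E$ be any set of integers in the interval $[\,t/k+Ct/\log t,\ t/2)$. Some $k$-way symmetric core on $t$ balls has $Z_n=1$ for $n\in E$ and $Z_n=0$ for every other $n\le t/2$.*

*(b) If a $k$-way symmetric core on $t$ balls has $Z_n>0$ for some $n<t/k$, then $Z_{n+d}>0$ for some integer $d$ with $1\le d\le (t-2n)/(t-kn)$.*

For the core in (a), inequality (1) fails at $n\le t/2$ precisely when $n-1\in E$. Thus every pattern of failures in this range occurs. By (b), the conclusion of (a) is false for $E=\{n\}$ whenever $n\le(t-2)/k$, so the fraction $1/k$ is best possible.

To our knowledge, neither threshold has appeared before. The case $k\le2$ is a short consequence of known theory. For $k=1$, log-concavity of $(P_n)$ follows from the convolution theorem of Liggett (1997). For $k=2$, we deduce it from the theory of Lorentzian polynomials of Brändén and Huh (2020). That theory was applied to interval-censored multinomials by Levin and Learned-Miller (2023) and to contingency tables by Brändén, Leake and Pak (2023). Systems in which each ball lies in two groups correspond to the degree-constrained subgraphs studied by Wagner (2009).

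The main work is to prove (1) up to the exact threshold for $k\ge3$, where log-concavity fails. We construct a weighted matching between consecutive sample sizes, in the spirit of the normalized matching arguments of Harper (1974). The examples showing sharpness are forests of stars. A star was used earlier by Helleloid to show that biased colors can raise the probability of a proper coloring (see Fadnavis, 2011). Theorem 2(a) is similar in spirit to the result of Alavi et al. (1987) that independence sequences of graphs are unconstrained.

Sections 2 and 3 contain the proofs. Section 4 shows that the failure for three attributes persists with large groups and wide quotas.

[^1]: Groups from different classifications are treated as distinct even if they contain the same balls. In constructions we specify some disjoint groups in each classification. Any remaining balls form one further group with the vacuous quota $\{0,\dots,s_A\}$.

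## 2. Proof of Theorem 1

We treat sufficiency for $k\ge3$, then necessity, and finally $k\le2$. Sufficiency follows from a stronger statement, in which the groups need not come from partitions and loose quotas receive less weight. A family $U$ of subsets of $V$ is *increasing* if it is closed under taking supersets.

**Proposition 1.** *Let $B$ be defined by any finite collection of groups with symmetric quotas, all having $l_A\ge1$. Put $\theta_A=\min\{1,(l_A+1)/u_A\}$. Let $\kappa\ge3$ be a real number such that $\sum_{A\ni e}\theta_A\le\kappa$ for every ball $e$. If $1\le n\le(t+1)/(\kappa+1)$, then*
$$P_{n-1}[B\cap U]\le P_n[B\cap U]$$
*for every increasing family $U$.*

To obtain sufficiency in Theorem 1, discard the vacuous quotas, take $\kappa=k$, and let $U$ consist of all subsets.

*Proof.* Put $N=t-n+1$ and $\lambda=n/N=\binom t{n-1}/\binom tn$. The hypotheses give
$$\lambda\le\tfrac13,\qquad \lambda\sum_{A\ni e}\theta_A\le1\quad\text{for every }e\in V. \tag{2}$$

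Call a group *rigid* if $l_A=u_A$, and let $H$ be the union of the rigid groups. Fix a set $K$ that is the intersection of $H$ with some admissible set of size $n-1$. Let $\mathcal S$ and $\mathcal T$ be the families of admissible sets of sizes $n-1$ and $n$, respectively, whose intersection with $H$ is $K$. We shall construct numbers $q(S,T)\ge0$, vanishing unless $S\subset T$, such that
$$\sum_{T\in\mathcal T}q(S,T)=1\quad(S\in\mathcal S),\qquad \sum_{S\in\mathcal S}q(S,T)\le\lambda\quad(T\in\mathcal T). \tag{3}$$
These imply $|\mathcal S\cap U|\le\lambda|\mathcal T\cap U|$, and summing over $K$ proves the proposition.

The numbers $q$ will describe one additional, biased draw. A sample that has reached an upper quota has fewer ways to grow, so it sends extra probability to each admissible superset. We compensate by discounting draws from that group at smaller counts. Symmetry of the quota keeps these discounts small all the way down to the lower limit.

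Let $\nu=n-|K|\ge1$, let $r_e$ be the number of rigid groups containing $e$, and let $R$ be the sum of $l_A$ over the rigid groups. Since $K$ contains exactly half of every rigid group,
$$\sum_{e\in K}r_e=\sum_{e\in H\setminus K}r_e=R.$$
Rigid groups have $\theta_A=1$, so (2) gives $\lambda R\le|K|$. Hence
$$D_0:=n-\lambda R\ge\nu. \tag{4}$$
Call a non-rigid group *active* if
$$u_A\le |K\cap A|+\nu-1. \tag{5}$$
Every non-rigid group that reaches its upper quota in some $S\in\mathcal S$ is active. A starred sum will range over active groups only.

*The discounts.* Fix an active group and suppress its subscript. Then $1\le l<u$ and $\theta u=l+1$. Define
$$\psi(u)=1,\qquad \psi(j)=\lambda\theta\,2^{-(u-1-j)}\,\frac{\binom{s-1}{u-1}}{\binom{s-1}{j}}\quad(l-1\le j\le u-1).$$
For $l\le j\le u$, put
$$\alpha(j)=\lambda(s-j)\psi(j),\qquad \beta(j)=j\psi(j-1),$$
$$\gamma(j)=\min\{\lambda,\beta(j)/3\},\qquad \xi(j)=\lambda(u-j)\psi(j-1).$$
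We claim that
$$\psi(j-1)\le\lambda\theta\qquad(l\le j\le u), \tag{6}$$
$$\alpha(j)\le\beta(j)-\gamma(j)\qquad(l\le j\le u), \tag{7}$$
$$\alpha(j-1)\le\beta(j)-\gamma(j)+\xi(j)\quad\text{and}\quad \xi(j)\le\tfrac12\lambda^2\theta\qquad(l<j\le u). \tag{8}$$

*Proof of claim.* The interval $\{l,\dots,u-1\}$ is centered at $(s-1)/2$. On this interval $\binom{s-1}{\cdot}$ is therefore smallest at the endpoints, whence
$$\psi(j-1)\le\lambda\theta\,2^{-(u-j)}\qquad(l<j\le u). \tag{9}$$
Also $\psi(l-1)=\lambda\theta\,2^{-(u-l)}u/l$, and $u/l\le1+(u-l)\le2^{u-l}$. This proves (6).

For $l\le j<u$, the definition gives $(s-j)\psi(j)=2j\psi(j-1)$. Thus $\alpha(j)=2\lambda\beta(j)\le\frac23\beta(j)$. For $j=u$, we have $\alpha(u)=\lambda l$ and $\beta(u)=\lambda(l+1)$. Both cases give (7).

If $j>l$, then $s-j+1\le u$, so
$$\alpha(j-1)\le\lambda u\,\psi(j-1)=\lambda\beta(j)+\xi(j)\le\beta(j)-\gamma(j)+\xi(j).$$
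The bound on $\xi(j)$ follows from (9), because $d\,2^{-d}\le\frac12$ for every integer $d\ge0$. □

*The biased draw.* For $S\in\mathcal S$ and $e\notin S$, let
$$w(S,e)=\begin{cases}1-\sum^*_{A\ni e}\psi_A(|S\cap A|)&\text{if }S\cup\{e\}\in\mathcal T,\\ 0&\text{otherwise.}\end{cases}$$
In the first case $|S\cap A|<u_A$ for every $A\ni e$, so (2) and (6) give $0\le w(S,e)\le1$. In the second case, either $r_e\ge1$ or $e$ belongs to an active group at its upper quota, where $\psi_A=1$. In both cases,
$$w(S,e)\ge1-r_e-\sum\nolimits^*_{A\ni e}\psi_A(|S\cap A|).$$
Let $W(S)=\sum_{e\notin S}w(S,e)$. Summing over the $N$ balls outside $S$ and multiplying by $\lambda$ yields
$$\lambda W(S)\ge D_0-\sum\nolimits^*_A\alpha_A(|S\cap A|). \tag{10}$$
By (6) and (7), $\alpha_A(j)\le\lambda\theta_Aj$. Together with (2), this gives
$$\lambda W(S)\ge n-\lambda\sum_A\theta_A|S\cap A|\ge n-|S|=1. \tag{11}$$
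We may therefore set $q(S,S\cup\{e\})=w(S,e)/W(S)$. The first condition in (3) then holds.

*The probability received by a set.* Fix $T\in\mathcal T$. Write $j_A=|T\cap A|$, and let $\beta_A,\gamma_A,\xi_A$ denote the values of the corresponding functions at $j_A$. Let
$$T^\circ=\{e\in T:T\setminus\{e\}\in\mathcal S\}.$$
For $e\in T^\circ$, put $w_e=w(T\setminus\{e\},e)$ and $y_e=\lambda W(T\setminus\{e\})$. The second condition in (3) becomes
$$\sum_{e\in T^\circ}\frac{w_e}{y_e}\le1. \tag{12}$$

Define $\Gamma=\sum^*_A\gamma_A$ and
$$D=D_0-\sum\nolimits^*_A\beta_A=\sum_{e\in T}\Big\{1-\lambda r_e-\sum\nolimits^*_{A\ni e}\psi_A(j_A-1)\Big\}.$$
Each term in braces is non-negative by (2) and (6). For $e\in T^\circ$ we have $r_e=0$, and the term equals $w_e$. Therefore
$$\sum_{e\in T^\circ}w_e\le D. \tag{13}$$

If $e\in T^\circ$, then $j_A>l_A$ for every $A\ni e$. Apply (10) to $T\setminus\{e\}$, using (8) for the active groups containing $e$ and (7) for the others. We obtain
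$$y_e\ge D+\Gamma-x_e,\qquad\text{where } x_e:=\sum\nolimits^*_{A\ni e}\xi_A\le\frac\lambda2. \tag{14}$$
The last bound uses (2) and (8).

If $\Gamma\ge\lambda/2$, then $y_e\ge\max\{D,1\}$ by (11) and (14), and (12) follows from (13).

Suppose instead that $\Gamma<\lambda/2$. Then $\gamma_A=\beta_A/3$ for every active group, so $\sum^*_A\beta_A=3\Gamma$. By (4) and (14),
$$y_e\ge D+\Gamma-x_e=D_0-2\Gamma-x_e\ge\nu-\tfrac32\lambda\ge\nu-\tfrac12.$$
Likewise $D+\Gamma\ge\nu-\lambda>0$. Since $j_A\ge|K\cap A|$, condition (5) gives $u_A-j_A\le\nu-1$. Consequently
$$\sum_{e\in T^\circ}x_e\le\sum\nolimits^*_Aj_A\xi_A=\lambda\sum\nolimits^*_A(u_A-j_A)\beta_A\le3\lambda(\nu-1)\Gamma\le(\nu-1)\Gamma.$$
Using $D+\Gamma\le y_e+x_e$, then (13) and $w_e\le1$, we find
$$(D+\Gamma)\sum_{e\in T^\circ}\frac{w_e}{y_e}\le\sum_{e\in T^\circ}w_e+\sum_{e\in T^\circ}\frac{w_ex_e}{y_e}\le D+\frac{(\nu-1)\Gamma}{\nu-\frac12}\le D+\Gamma.$$
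This proves (12), and with it Proposition 1. □

*Necessity.* Let $k\ge3$, $2\le n\le t/2$ and $n>(t+1)/(k+1)$. With $a=n-1\ge1$ and $N=t-a$, these conditions say that $n<N<kn$. We need a core with $Z_{n-1}>0$ and $Z_n/Z_{n-1}<N/n$.

Call a two-ball group with quota $\{1\}$ a *couple*. Arrange the balls as $a$ disjoint stars, having $d_1,\dots,d_a\in\{1,\dots,k\}$ leaves, together with $f$ unconstrained balls, where $\sum_i d_i+f=N$. Make each edge a couple, and put the edges of any one star in different classifications.

An admissible set takes from each star either the center alone or all the leaves without the center. If $c_j$ is the number of stars with $j$ leaves, then
$$Z_{n-1}=2^{c_1},\qquad Z_n=2^{c_1}(c_2+f).$$

If $N\le ka$, take $f=0$ and choose the $d_i$ with at most one lying strictly between $1$ and $k$. Then $c_2+f\le1<N/n$.

If $N>ka$, take every $d_i=k$ and $f=N-ka<k$. Then $c_2=0$ and $fn=fa+f<ka+f=N$.

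In both cases (1) fails.

*Two classifications.* The case $k=1$ is included by adding a vacuous classification. We use the following facts about homogeneous polynomials with non-negative coefficients, all from Brändén and Huh (2020).

1. The polynomial $\sum_j c_j\binom dj x^jy^{d-j}$ is Lorentzian if and only if $(c_j)$ is log-concave and has no internal zeros (Example 2.26).
2. The Lorentzian property is preserved by products and by non-negative linear substitutions (Corollary 2.32 and Theorem 2.10).
3. Let $L$ be a degree-preserving linear operator on polynomials of degree at most $s_i$ in each variable $z_i$. If its symbol $\sum_{0\le j\le s}\big\{\prod_i\binom{s_i}{j_i}\big\}L(z^j)v^{s-j}$ is Lorentzian, then $L$ preserves the Lorentzian property (Theorem 3.2).

Introduce a variable $z_A$ for every group. Let $A(e)$ and $A'(e)$ be the groups containing $e$ in the first and second classifications. By facts 1 and 2,
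$$F=\prod_{e\in V}\big(z_{A(e)}+z_{A'(e)}\big)$$
is Lorentzian. In its expansion, associate with $S$ the term obtained by choosing $z_{A(e)}$ exactly when $e\in S$. The exponent of $z_A$ in that term is $|S\cap A|$ for the first classification and $s_A-|S\cap A|$ for the second. By symmetry of the quotas, $S$ is admissible exactly when every exponent lies in its quota.

Let $L$ retain the monomials with this property and delete the rest. Its symbol is
$$\prod_A\ \sum_{j=l_A}^{u_A}\binom{s_A}{j}z_A^jv_A^{s_A-j},$$
which is Lorentzian by facts 1 and 2. Hence $L(F)$ is Lorentzian.

Set the variables of the first classification equal to $x$ and those of the second equal to $y$. The result, $\sum_nP_n\binom tn x^ny^{t-n}$, is Lorentzian. Thus $(P_n)$ is log-concave without internal zeros. Being symmetric about $t/2$, it satisfies (1). Theorem 1 is proved. □

With several players, symmetry arises automatically when all players face the same constraints.

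**Corollary to Theorem 1.** *Give each group $A$ of $k$ classifications an arbitrary integer interval $I_A$. Deal all the balls uniformly into hands of sizes $n_1,\dots,n_p$. Let $Q(n_1,\dots,n_p)$ be the probability that every hand has a count in $I_A$ for every $A$. If $k\le2$ and $n_2\ge n_1+1$, or if $k\ge3$ and $n_2\ge k(n_1+1)$, then*
$$Q(n_1,n_2,n_3,\dots,n_p)\le Q(n_1+1,n_2-1,n_3,\dots,n_p).$$

*Proof.* Hands $3,\dots,p$ have the same joint distribution in both deals. Condition on these hands, and assume they meet their constraints. If $s'_A$ balls of $A$ remain, the first hand's count must belong to
$$\{j\in\{0,\dots,s'_A\}:j\in I_A,\ s'_A-j\in I_A\}.$$
If one of these sets is empty, both conditional probabilities vanish. Otherwise they are symmetric quotas on an urn of $n_1+n_2$ balls. Apply (1) with $n=n_1+1$, or use complementation if $n_2=n_1+1$. □

## 3. Proof of Theorem 2

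For (a), we build switches that control the sample size and connect them to a small circuit that accepts only the desired sizes. We use the classical bound of Muller (1956) and Lupanov (1958): every Boolean function of $r$ variables is computed by a circuit with $O(2^r/r)$ two-input gates. At the cost of a constant factor, all gates may be taken to be NAND gates.

Let $\Delta$ be the largest integer with the same parity as $t$ such that
$$\Delta\le\frac{k-2}{k}\,t-\frac{Ct}{\log t},$$
and put $n_0=(t-\Delta)/2$. Once $C$ is fixed, we can choose $t_0$ independently of $k$ so that $\Delta\ge t/4$ and $n_0\le t/k+Ct/\log t$. Thus $E\subseteq\{n_0,\dots,n_0+\Delta\}$.

Choose $r$ with $2^{r-1}\le\Delta<2^r$. Put $d_i=2^{i-1}$ for $1\le i<r$ and $d_r=\Delta-2^{r-1}+1$. These positive integers sum to $\Delta$, and their subset sums include every integer from $0$ to $\Delta$. For each $n\in E$, select one vector $x\in\{0,1\}^r$ with
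$$n=n_0+\sum_i d_ix_i.$$
Take a NAND circuit that accepts exactly the selected vectors. Since $t/4\le\Delta\le t$, it can be chosen with $G=O(t/\log t)$ gates. The implied constant does not depend on $C$, $k$ or $E$.

*Switches.* For each $i$, let $a_i=\lceil d_i/(k-2)\rceil$. Take a path on $2a_i+1$ balls, call its even-position balls *hubs*, and mark its first ball. Attach $d_i-1$ further leaves to the hubs, at most $k-2$ to each. The resulting tree has maximum degree at most $k$, with $a_i$ hubs and $a_i+d_i$ other balls.

Make every edge a couple. A tree of maximum degree at most $k$ has a proper edge coloring with $k$ colors. Use such a coloring to assign the couples to classifications, permuting colors so that the edge at the marked ball is not in classification 3.

An admissible set contains either exactly the hubs of this tree or exactly its other balls. If $x_i$ indicates that the marked ball is sampled, the tree contributes $a_i+d_ix_i$ balls.

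With $a=\sum_i a_i$, the trees use $\Delta+2a\le k\Delta/(k-2)+2r$ balls. The number left over, $M=t-\Delta-2a$, is even and satisfies
$$M\ge Ct/\log t-2r. \tag{15}$$

*Wires.* A *wire* is a path with a positive even number of balls. Its edges are couples, assigned alternately to classifications 1 and 2. An admissible set contains exactly half of a wire. The wire has value 1 if its odd-position balls are sampled, and value 0 if its even-position balls are sampled.

Provide a wire for each input, a wire for each gate, and one reference wire. Add the following groups to classification 3, using no ball twice.

- For each input $i$, couple the marked ball of tree $i$ with an even-position ball of input wire $i$. This forces the wire to have value $x_i$.
- For each gate, form a group of five odd-position balls: one from the wire of each argument, two from the gate's own wire, and one from the reference wire. Give it the symmetric quota $\{2,3\}$.
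- Couple an odd-position ball of the output wire with an odd-position ball of the reference wire.

Length $2m+2$ suffices for a wire that supplies $m$ balls to these groups. The wires therefore need at most
$$2(r+5G+2)+2(r+G+1)=12G+4r+6$$
balls. By (15), this is at most $M$ if $C$ is a sufficiently large absolute constant. Lengthen the reference wire so that the wires use exactly $M$ balls. We now have a $k$-way symmetric core on $t$ balls.

*The admissible sets.* Suppose the reference wire has value 0. At a gate with argument values $b,b'$ and own value $c$, the quota reads
$$2\le b+b'+2c\le3.$$
This holds exactly when $c=1-bb'$, which is the NAND relation. The inputs therefore determine every wire, and the last couple requires the output to be 1.

It follows that admissible sets with reference value 0 correspond bijectively to the selected vectors $x$. The set corresponding to $x$ has size
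$$\frac M2+a+\sum_i d_ix_i=n_0+\sum_i d_ix_i.$$
There is thus exactly one of each size in $E$, and none of any other size. The admissible sets with reference value 1 are their complements, all of size greater than $t/2$. This proves (a).

For (b), we use a Kempe-chain exchange. Let $S$ be admissible, with $|S|=n<t/k$. In each group $A$, choose $l_A$ disjoint pairs, each consisting of one sampled and one unsampled ball. These pairs form a bipartite multigraph on $V$ of maximum degree at most $k$. Interchanging the sampled and unsampled balls in one connected component leaves every pair split, so the resulting set is admissible.

A component with $a$ sampled and $b$ unsampled balls has at least $a+b-1$ edges and at most $ka$ edges. Hence the integer $b-(k-1)a$ is at most 1. Its sum over all components is $t-kn$, so it equals 1 for at least $t-kn$ components. One of these has $a\le n/(t-kn)$. Exchanging that component increases the sample size by $d=(k-2)a+1$, and
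$$1\le d\le\frac{(k-2)n}{t-kn}+1=\frac{t-2n}{t-kn}.$$
Theorem 2 is proved. □

## 4. Discussion

Levin (2023) observes that his ordering agrees with a normal model. That model predicts the same ordering for any number of attributes. For a standard normal vector, the conditional probability of a centrally symmetric convex set, given the coordinate sum, is even and log-concave in that sum by Prékopa (1973). Theorem 1 shows that the discrete counterpart first fails at three attributes.

The extremal examples above use couples, but the failure does not depend on small groups or exact splits. Fix any odd positive integer $h$. Take four cells $V_0,V_1,V_2,V_3$ of $L$ balls each, where $L>h$ is even. In classification $i\in\{1,2,3\}$, give $V_0\cup V_i$ the quota $\{L-h,\dots,L+h\}$.

Let $\delta\in\{0,1\}$. A sample of size $2L-\delta$ with counts $L+y_i$ in these three groups contains
$$x=\tfrac12(L+\delta+y_1+y_2+y_3)$$
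balls of $V_0$. Therefore $Z_{2L-\delta}$ is the sum of
$$\binom Lx\prod_{i=1}^3\binom L{L-x+y_i}$$
over those $y\in\{-h,\dots,h\}^3$ whose sum is congruent to $\delta$ modulo 2. As $L\to\infty$ with $h$ fixed, every term is asymptotic to $\binom L{L/2}^4$. Because $h$ is odd, the vectors with odd sum outnumber those with even sum by one. Since $\binom{4L}{2L}/\binom{4L}{2L-1}\to1$, it follows that
$$\frac{P_{2L-1}}{P_{2L}}\longrightarrow\frac{(2h+1)^3+1}{(2h+1)^3-1}>1.$$
Thus (1) can fail for a four-cell multiple hypergeometric vector with quotas of arbitrarily large fixed width.

These results also describe constrained randomization, in which an assignment to study arms is accepted only if every arm meets the same interval constraints on each level of $k$ categorical covariates. For $k\le2$, the corollary shows that arms as nearly equal as possible maximize the acceptance probability. For $k\ge3$, transferring one unit from an arm of size $n_2$ to an arm of size $n_1$ cannot lower that probability when $n_2\ge k(n_1+1)$. By Theorem 1 this condition cannot be weakened, even with two arms, in the range $n_1\ge1$ and $n_2\ge n_1+2$.
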